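# Short Proofs of the Approximation Bounds for MAX GEN2SAT and MIN GEN2SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *MAX GEN2SAT* and *MIN GEN2SAT* one is given boolean functions of two variables, with non-negative weights, and seeks an assignment that maximizes or minimizes the satisfied weight. Hochbaum and Pathria showed that, for every $\epsilon>0$, the maximization problem can be approximated in polynomial time within $\beta-\epsilon$, where $\beta\approx0.796$. The factor is $\alpha-\epsilon$, where $\alpha\approx0.878$, if no function is a conjunction of two literals.

The difficult step is an inequality of Goemans and Williamson on three unit vectors, originally obtained by a constrained minimization in three variables. We prove it in a few lines, by adding three copies of the definition of $\beta$ or, when one angle is large, by factoring a quadratic. This gives a short proof of the full theorem, derandomization included. We also give a short proof of the 2-approximation for *MIN GEN2SAT* on instances that contain no equivalence and do not contain both *and* and *nor*. The approximation factors themselves are not new.

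## 1 Introduction

Let $x_1,\dots,x_n$ be boolean variables, with $+1$ for *true* and $-1$ for *false*. A *genclause* $C$ consists of two distinct variables $x_i,x_j$, a rational weight $w_C\ge0$, and a set $T_C\subseteq\{\pm1\}^2$. It is satisfied when $(x_i,x_j)\in T_C$. *MAX GEN2SAT* and *MIN GEN2SAT* ask for an assignment of largest and of smallest satisfied weight. Hochbaum and Pathria [HP00] sort the sixteen possible sets into types. As Table 1 shows, the type is determined by $|T_C|$.

**Table 1.** Types of genclauses on variables $a,b$.

| Type | Satisfying pairs | Genclauses |
|---|---|---|
| 0 | 0 or 4 | false, true |
| 1 | 2 | $a,\ \bar a,\ b,\ \bar b,\ a\equiv b,\ a\oplus b$ |
| 1 | 3 | $a\vee b,\ a\vee\bar b,\ \bar a\vee b,\ \bar a\vee\bar b$ |
| 2 | 1 | $ab$ (*and*), $a\bar b$, $\bar ab$, $\bar a\bar b$ (*nor*) |

The main theorem of [HP00], their Theorem 2, gives an approximation factor for *MAX GEN2SAT* in terms of the highest type present. Its proof tabulates a quadratic polynomial for each genclause. It then invokes the rounding analysis of Goemans and Williamson [GW95] and the derandomization of Mahajan and Ramesh [MR99].

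In Section 2 we prove that theorem without invoking either result. The algorithm is still hyperplane rounding, and the new ingredient is the proof of the three-vector inequality in Section 2.1. In Section 3 we prove the 2-approximation theorem for *MIN GEN2SAT* [HP00, Theorem 5]. Beyond routine numerical computation, the only outside results we use are the polynomial solvability of linear programs and, to a prescribed accuracy, of semidefinite programs.

## 2 Approximation Algorithm for *MAX GEN2SAT*

The problem includes *MAX CUT* and *MAX 2SAT*, whose genclauses have Type 1, and *MAX DICUT*, whose genclauses have Type 2. We use the relaxation and rounding that [GW95] introduced for these problems.

Given unit vectors $v_0,\dots,v_n\in\mathbb R^{n+1}$ and a genclause $C$ on $x_i,x_j$, put

$$q_C(T)=\sum_{(a,b)\in T}\frac{1+a\,v_0\cdot v_i+b\,v_0\cdot v_j+ab\,v_i\cdot v_j}{4}\qquad\text{for }T\subseteq\{\pm1\}^2 .$$

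Consider the semidefinite program

$$(P)\qquad \max\ \sum_C w_C\,q_C(T_C)\quad\text{subject to}\quad \|v_0\|=\dots=\|v_n\|=1 .$$

If $v_k=x_kv_0$ for all $k\ge1$, then $q_C(T)$ is the indicator of $(x_i,x_j)\in T$. Hence the value of $(P)$ is at least the optimum OPT of the instance.

To round a solution, draw a standard Gaussian vector $g$ and set

$$x_k=\operatorname{sgn}(g\cdot v_0)\operatorname{sgn}(g\cdot v_k),$$

with $\operatorname{sgn}0=1$. Write $p_C(T)=\Pr[(x_i,x_j)\in T]$.

### 2.1 The Inequalities of Goemans and Williamson

The two constants are

$$\alpha=\min_{0<\theta\le\pi}\frac2\pi\,\frac{\theta}{1-\cos\theta},\qquad \beta=\min_{0\le\theta<\arccos(-1/3)}\frac2\pi\,\frac{2\pi-3\theta}{1+3\cos\theta}.$$

Their values, $\alpha>0.87856$ and $\beta>0.79607$ [GW95], play no part in the proof. We need only $\alpha\le1$ and $\beta\le4/5$, which follow by taking $\theta=\pi$ and $\theta=\pi/3$ respectively. The definitions give

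$$\alpha\,\frac{1-\cos\theta}{2}\le\frac\theta\pi\qquad(0\le\theta\le\pi),\tag{1}$$

$$\beta\,\frac{1+3\cos\theta}{4}\le1-\frac{3\theta}{2\pi}\qquad(0\le\theta\le2\pi/3).\tag{2}$$

In the added range $\arccos(-1/3)\le\theta\le2\pi/3$, inequality (2) holds because its left side is at most 0 and its right side is at least 0.

Say that $g$ *separates* two unit vectors if its inner products with them have different signs. If the angle between them is $\theta$, this has probability $\theta/\pi$, since the projection of $g$ on a plane containing them has a uniformly distributed direction.

The next statement is due to Goemans and Williamson. They minimize the difference of its two sides over all spherical triangles, treating the boundary cases and the interior stationary points in turn, and arrive at (2) for an equilateral triangle. We instead apply (2) to each side of the triangle separately. When a side is too long for this, a crude estimate suffices.

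**Theorem 1** *Let three unit vectors have pairwise angles $\theta_1\le\theta_2\le\theta_3$. Let $p$ be the probability that $g$ separates no two of them, and let $q=(1+\cos\theta_1+\cos\theta_2+\cos\theta_3)/4$. Then $p\ge\beta q$.*

**PROOF.** Either none or exactly two of the three pairs are separated, so

$$p=1-\frac{\theta_1+\theta_2+\theta_3}{2\pi}.$$

If $\theta_3\le2\pi/3$, the average of (2) over $\theta_1,\theta_2,\theta_3$ reads $\beta q\le p$.

Otherwise put

$$c=\cos\frac{\theta_2-\theta_1}2,\qquad s=\cos\frac{\theta_3}2,\qquad t=\cos\frac{\theta_1+\theta_2}2 .$$

The triangle inequality gives $0\le\theta_2-\theta_1\le\theta_3\le\theta_1+\theta_2\le2\pi$, so $c\ge s\ge t$. Therefore

$$4q=2s^2+2ct=(s+t)(s+c)-(s-t)(c-s)\le(s+t)(s+c).$$

Here $s+t=\cos(\theta_3/2)-\cos(\theta_3/2+\pi p)\le\pi p$. Also $0\le s+c\le3/2$, because $0\le s\le1/2$ and $s\le c\le1$. Thus $4q\le\frac32\pi p\le5p$, and $\beta\le4/5$ gives $\beta q\le p$. ∎

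### 2.2 Approximation Guarantee for *MAX GEN2SAT*

Both $p_C$ and $q_C$ are additive in $T$. It is therefore enough to examine sets of size one and two.

**Lemma 1** *For every $T\subseteq\{\pm1\}^2$ we have $p_C(T)\ge\beta q_C(T)$. If $|T|\ne1$, then $p_C(T)\ge\alpha q_C(T)$.*

**PROOF.** For $T=\{(a,b)\}$ the first claim is Theorem 1 for the vectors $v_0,\,av_i,\,bv_j$. Summing gives it for all $T$.

A set $T$ of size two is obtained by fixing one of $a$, $b$, $ab$ to a value $\sigma$. Accordingly, let $(u,u')$ be $(v_0,-\sigma v_i)$, $(v_0,-\sigma v_j)$ or $(v_i,-\sigma v_j)$. Then $p_C(T)$ is the probability that $g$ separates $u$ and $u'$, and $q_C(T)=(1-u\cdot u')/2$. So the second claim is (1). For a larger $T$, sum over its two-element subsets and divide by $|T|-1$. The empty set is trivial. ∎

This completes the analysis of the randomized algorithm. To remove the randomness, we make the inner products small integers and apply the method of conditional expectations. The idea is not new: see [MR99], [EIO02] and [BK05] for conditional expectations in this setting, and [Siv02] and [GH25] for discretized Gaussians and counters. We include a proof to keep the paper self-contained. Let $W=\sum_Cw_C$.

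**Lemma 2** *Given the rational Gram matrix of unit vectors $v_0,\dots,v_n$ and a rational $\delta\in(0,1)$, one can find an assignment of weight at least $\sum_Cw_Cp_C(T_C)-12\delta W$, deterministically and in time polynomial in the input size and $1/\delta$.*

**PROOF.** Let $d=n+1$ and $M=\lceil d/\delta^2\rceil$. From a Cholesky factorization compute vectors $z_i\in\mathbb Z^d$ with $\|z_i-Mv_i\|_\infty\le1$.

Next discretize $Mg_k$. Clip it to $[-M^2,M^2]$, round it to the nearest integer, and replace the resulting distribution by one on the same integers, with rational probabilities, within total variation distance $1/(8M^2)$. Under the natural coupling these steps move it by at most $\frac14$, $\frac12$ and $\frac14$ in expectation; the first bound uses $|g_k|-M\le g_k^2/(4M)$. We obtain a random integer vector $r$, with independent coordinates of explicitly known distribution, such that $\mathbb E|r_k-Mg_k|\le1$. Hence

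$$\mathbb E\,|z_i\cdot r-M^2v_i\cdot g|\le\mathbb E\,|z_i\cdot(r-Mg)|+M\,\mathbb E\,|(z_i-Mv_i)\cdot g|\le3dM .$$

The signs of $z_i\cdot r$ and $v_i\cdot g$ can differ only if $|v_i\cdot g|\le\delta$ or $|z_i\cdot r-M^2v_i\cdot g|>M^2\delta$. The first event has probability at most $\delta$. By Markov's inequality, the second has probability at most $3\delta$. A genclause involves three signs, so the assignment $x_i=\operatorname{sgn}(z_0\cdot r)\operatorname{sgn}(z_i\cdot r)$ has expected weight at least $\sum_Cw_Cp_C(T_C)-12\delta W$.

Now fix $r_1,\dots,r_d$ in turn, each to a value that maximizes the expected weight over the remaining coordinates. The expectation never decreases. It can be computed exactly in polynomial time, because the distribution of $(z_0\cdot r,\,z_i\cdot r,\,z_j\cdot r)$ is a convolution of $d$ known distributions on $\mathbb Z^3$, and all partial sums have entries of absolute value at most $2dM^3$. ∎

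We use the following standard consequence of the ellipsoid method [GLS88]. In time polynomial in the input size and $\log(1/\delta)$, one can compute a rational positive semidefinite matrix with unit diagonal whose objective value in $(P)$ is within $\delta W$ of the maximum.

**Theorem 2** ([HP00, Theorem 2]) *Let $\epsilon>0$. There is a deterministic algorithm for MAX GEN2SAT, polynomial in the input size and $1/\epsilon$, with approximation factor $1$ if all genclauses have Type 0, factor $\alpha-\epsilon$ if all have Type at most 1, and factor $\beta-\epsilon$ in general.*

**PROOF.** If all genclauses have Type 0, every assignment is optimal. Otherwise let $\gamma=\alpha$ if there is no genclause of Type 2, and $\gamma=\beta$ if there is one.

Discard the genclauses with $T_C=\emptyset$. A uniformly random assignment then shows that $\mathrm{OPT}\ge W/4$. Assume $\epsilon<1$ is rational, solve $(P)$ with $\delta=\epsilon/52$, and apply Lemma 2. By Lemma 1, the resulting assignment has weight at least

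$$\gamma(\mathrm{OPT}-\delta W)-12\delta W\ \ge\ \gamma\,\mathrm{OPT}-13\delta W\ \ge\ (\gamma-\epsilon)\,\mathrm{OPT}.\qquad∎$$

### 2.3 Application to Forest Harvesting

In the harvesting problem of [HP00], each cell $i$ earns one benefit if it is harvested and another if it is left standing. Two adjacent cells earn a further benefit if exactly one of them is harvested. These benefits are the weights of the genclauses $x_i$, $\bar x_i$ and $x_i\oplus x_j$, all of Type 1. In the asymmetric version the last benefit depends on which cell is harvested, and the Type 2 genclauses $x_i\bar x_j$ and $\bar x_ix_j$ replace $x_i\oplus x_j$. Theorem 2 thus recovers Theorems 3 and 4 of [HP00].

**Theorem 3** *With non-negative benefits, and for every $\epsilon>0$, forest harvesting can be approximated in polynomial time within $\alpha-\epsilon$, and its asymmetric version within $\beta-\epsilon$.*

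## 3 Approximability of *MIN GEN2SAT*

The treatment in [HP00] writes an integer program for each genclause and appeals to Hochbaum's half-integrality theory. We use a single linear program and additivity. The rounding uses one random threshold for all variables, in the manner of Bertsimas, Teo and Vohra [BTV99].

The program has a variable $\xi_i\in[0,1]$ for each $x_i$. For each genclause $C$ on $x_i,x_j$ it has a probability distribution $\mu_C$ on $\{++,\,+-,\,-+,\,--\}$, whose two coordinates are $+$ with probabilities $\xi_i$ and $\xi_j$. The objective is to minimize $\sum_Cw_C\mu_C(T_C)$. Every assignment gives a feasible solution made of point masses, so the minimum is at most OPT.

### 3.1 Rounding the basic genclauses

Take an optimal solution, draw $\tau$ uniformly from $(\frac12,1)$, and make $x_i$ true exactly when $\xi_i>\tau$. Fix $C$, write $\mu=\mu_C$, and let $p$ be the distribution of $(x_i,x_j)$. We have

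$$\xi_i-\xi_j=\mu(+-)-\mu(-+),\qquad \xi_i+\xi_j-1=\mu(++)-\mu(--).$$

Since $\tau$ has density 2, it follows that

$$\begin{aligned}
p(+-)&\le2\max\{0,\ \xi_i-\xi_j\}\le2\mu(+-),\\
p(++)&=\max\{0,\ 2\min(\xi_i,\xi_j)-1\}\le\mu(++),\\
p(\{--,-+\})&\le2(1-\xi_i)=2\mu(\{--,-+\}).
\end{aligned}$$

The same bounds hold with $i$ and $j$ exchanged. Thus $p\le2\mu$ on five *basic* sets: the three singletons other than $\{--\}$, and the sets $\{--,-+\}$ and $\{--,+-\}$.

### 3.2 Mixed genclauses

**Theorem 4** ([HP00, Theorem 5]) *MIN GEN2SAT has a deterministic polynomial time 2-approximation on instances that contain no genclause $a\equiv b$ and do not contain both a genclause $ab$ and a genclause $\bar a\bar b$.*

**PROOF.** Negating all variables exchanges $ab$ with $\bar a\bar b$ and preserves $a\equiv b$. We may therefore assume that no $T_C$ equals $\{--\}$ or $\{--,++\}$. Then any $T_C$ that contains $--$ also contains $-+$ or $+-$, so every $T_C$ is a disjoint union of basic sets. Hence $p(T_C)\le2\mu_C(T_C)$, and the expected weight is at most $2\,\mathrm{OPT}$. As $\tau$ varies, at most $n+1$ different assignments occur. Output the best of them. ∎

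## 4 Additional Remarks

(1) Theorem 1 is sharp: three vectors whose pairwise angles all equal the minimizer in the definition of $\beta$ give equality. The second case of the proof has room to spare, since it gives $p\ge\frac{8}{3\pi}q$ and $\frac{8}{3\pi}>0.848$.

(2) Stronger relaxations and other rounding rules improve on $\beta$ [FG95, LLZ02]. Brakensiek, Huang, Potechin and Zwick [BHPZ23] obtain $0.87414$ for conjunctions of two literals, and hence for *MAX GEN2SAT*, with a computer-assisted proof. Our argument does not address those algorithms.

(3) We have not optimized running times. The randomized algorithm analyzed in Lemma 1 is that of [GW95], so it keeps the polynomial dependence on $\log(1/\epsilon)$ quoted in [HP00]. The dependence on $1/\epsilon$ enters only through Lemma 2. Theorem 4 solves a general linear program, whereas [HP00] uses a minimum cut computation.

## References

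[BHPZ23] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. Separating MAX 2-AND, MAX DI-CUT and MAX CUT. In *Proceedings of FOCS*, 2023. arXiv:2212.11191.

[BK05] A. Bhargava and S. R. Kosaraju. Derandomization of dimensionality reduction and SDP based algorithms. In *Proceedings of WADS*, pages 396–408, 2005.

[BTV99] D. Bertsimas, C. Teo, and R. Vohra. On dependent randomized rounding algorithms. *Operations Research Letters*, 24:105–114, 1999.

[EIO02] L. Engebretsen, P. Indyk, and R. O'Donnell. Derandomized dimensionality reduction with applications. In *Proceedings of SODA*, 2002.

[FG95] U. Feige and M. X. Goemans. Approximating the value of two prover proof systems, with applications to MAX 2SAT and MAX DICUT. In *Proceedings of the Third Israel Symposium on Theory of Computing and Systems*, pages 182–189, 1995.

[GH25] J. Giliberti and D. G. Harris. Improved parallel derandomization via finite automata with applications. In *Proceedings of ESA*, 2025. arXiv:2411.18028.

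[GLS88] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[GW95] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42(6):1115–1145, 1995.

[HP00] D. S. Hochbaum and A. Pathria. Approximating a generalization of MAX 2SAT and MIN 2SAT. *Discrete Applied Mathematics*, 107:41–59, 2000.

[LLZ02] M. Lewin, D. Livnat, and U. Zwick. Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems. In *Proceedings of IPCO*, 2002.

[MR99] S. Mahajan and H. Ramesh. Derandomizing approximation algorithms based on semidefinite programming. *SIAM Journal on Computing*, 28:1641–1663, 1999.

[Siv02] D. Sivakumar. Algorithmic derandomization via complexity theory. In *Proceedings of STOC*, 2002.
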